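\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\va}{\bm{a}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\A}{\bm{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bn}{\mathcal{B}^n}

\title{Projected Wirtinger Flow with arbitrary constraints:\\
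A short convergence proof via convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the recovery of a structured signal $\x\in\R^n$ from $m$ Gaussian quadratic measurements. A theorem of Soltanolkotabi states that projected gradient descent on the amplitude loss, started near $\x$, converges linearly for every constraint set, convex or not, once $m$ exceeds a constant times the squared Gaussian width of the descent cone. We give a short proof. The loss is a quadratic minus a convex function, so the discontinuous part of its gradient is bounded by a difference of two function values, and these values concentrate by the contraction principle. The argument needs no smoothing, no count of sign changes, and no nets or chaining. It keeps the original sample complexity, initialization radius and success probability, and improves the contraction factor per gradient step from $2/3$ to $2/9$. We also correct two small slips in the original statement.
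\end{abstract}

\section{Introduction}
In phase retrieval one seeks a signal $\x\in\R^n$ given the numbers
\begin{align*}
y_r=|\va_r^*\x|^2,\qquad r=1,2,\ldots,m,
\end{align*}
where $\va_1^*,\ldots,\va_m^*$ are the rows of a known matrix $\A$. When $m$ is much smaller than $n$, this is possible only with prior knowledge about $\x$, such as sparsity or a discrete set of pixel values. The main theorem of Soltanolkotabi \cite[Theorem 5.3]{S} shows that, for Gaussian $\A$, projected gradient descent can exploit any such knowledge. Started near $\x$, it converges linearly with the same order of measurements as in the corresponding linear problem.

The difficulty is that the gradient at $\z$ involves the signs of the numbers $\va_r^*\z$, so it is discontinuous in $\z$. It must be controlled uniformly over a possibly nonconvex set, with an error proportional to the distance from $\z$ to $\x$, however small that distance is. The proof in \cite{S} smooths the jumps and then applies Talagrand's majorizing measure bound.

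Our proof never estimates a discontinuous random process. It rests on two observations.
\begin{itemize}
\item The discontinuous part of the gradient is a subgradient of a convex function $F$. It is therefore enough to show that the \emph{values} of $F$ are close to their means.
\item The summands of $F$ are Lipschitz, so the contraction principle gives this up to a small additive error. That suffices except very near $\x$. There $F$ is negligible, by the inequality $2|g|(|s|-|g|)\le s^2-g^2$ and a second use of the same estimate.
\end{itemize}

\section{Minimizing the amplitude loss over a (non)convex set}
Let $\Rc:\R^n\to\R$ be a regularizer that encodes the prior knowledge. We consider the problem
\begin{align*}
\text{minimize}\quad \Lc(\z):=\frac1{2m}\sum_{r=1}^m\big(\sqrt{y_r}-|\va_r^*\z|\big)^2
\quad\text{over}\quad \Kc:=\{\z\in\R^n:\Rc(\z)\le\Rc(\x)\}.
\end{align*}
Projected Wirtinger Flow (PWF) is the iteration
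\begin{align}\label{pwf}
\z_{\tau+1}=\Pc_{\Kc}\big(\z_\tau-\mu_\tau\nabla\Lc(\z_\tau)\big),\qquad
\nabla\Lc(\z):=\frac1m\sum_{r=1}^m\big(|\va_r^*\z|-\sqrt{y_r}\big)\sgn(\va_r^*\z)\,\va_r .
\end{align}
Here $\Pc_\Kc$ returns a nearest point of $\Kc$. As in \cite{S}, the set $\Kc$ is understood to be closed, so that nearest points exist. Ties may be broken in any way, and $\sgn(0)$ may be any number in $[-1,1]$.

\section{Measuring the sample size}
We write $\norm{\cdot}$ for the Euclidean norm, and $\Bn$ and $\mathbb{S}^{n-1}$ for the unit ball and sphere. A cone is a nonempty set closed under multiplication by nonnegative scalars. It need not be convex. The next two definitions are those of \cite{S}.

\begin{definition}[Gaussian width]
For a nonempty bounded set $\Tc\subset\R^n$, let $\omega(\Tc):=\E\sup_{\h\in\Tc}\vxi^*\h$, where $\vxi\sim\mathcal N(\bm 0,\bm I_n)$.
\end{definition}

\begin{definition}[Minimal number of samples]\label{m0}
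A cone of descent of $\Rc$ at $\x$ is a closed cone $\Cc$ containing $\Kc-\x$. Given such a cone, set $m_0:=\omega^2(\Cc\cap\Bn)$.
\end{definition}

For example, if $\x$ is $s$-sparse and $\Rc$ is the $\ell_1$ norm, the smallest such cone has $m_0=O(s\log(en/s))$.

\section{Convergence guarantee for Projected Wirtinger Flow}

\begin{theorem}\label{main}
There are numerical constants $c,\gamma>0$ with the following property. Fix $\x\in\R^n$ and a regularizer $\Rc$, convex or not. Let $\A\in\R^{m\times n}$ have i.i.d.\ $\mathcal N(0,1)$ entries, where
\begin{align*}
m>c\,m_0 .
\end{align*}
Run \eqref{pwf} with $\mu_0=0$ and $\mu_\tau=1$ for $\tau\ge1$. Then, on an event of probability at least $1-9e^{-\gamma m}$, every starting point with $\norm{\z_0-\x}\le\frac1{15}\norm{\x}$ gives
\begin{align}\label{rate}
\norm{\z_\tau-\x}\le 2\left(\frac29\right)^{\tau-1}\norm{\z_0-\x}\qquad\text{for all }\tau\ge1 .
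\end{align}
In particular, with $\dist(\z,\x):=\min(\norm{\z-\x},\norm{\z+\x})$,
\begin{align}\label{oldrate}
\dist(\z_\tau,\x)\le\left(\frac23\right)^{\tau}\dist(\z_0,\x)\qquad\text{for all }\tau\ne1 .
\end{align}
If $\Kc=-\Kc$, then on the same event \eqref{oldrate} holds whenever $\dist(\z_0,\x)\le\frac1{15}\norm{\x}$.
\end{theorem}

This is \cite[Theorem 5.3]{S} with a faster rate. The statement printed there also includes two cases in which it is false. The argument in \cite{S} covers neither of them.

\begin{itemize}
\item \textbf{The index $\tau=1$.} Since $\mu_0=0$, the first update is only a projection. If $\z_0\in\Kc\setminus\{\pm\x\}$, then $\z_1=\z_0$ and the inequality in \eqref{oldrate} fails at $\tau=1$.

\item \textbf{Starting near $-\x$ when $\Kc$ is not symmetric.} The proof in \cite{S} takes $\z_0$ to be near $+\x$, and without symmetry this is a necessary assumption. Let $\x\neq\bm 0$, $\Kc=\{\x,-\x/2\}$ and $\z_0=-\x$, so that $\dist(\z_0,\x)=0$. Then $\z_1=-\x/2$ and $\x^*\nabla\Lc(\z_1)=\norm{\A\x}^2/(2m)\ge0$. Hence $\z_\tau=-\x/2$ for every $\tau\ge1$ and every $\A$.
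\end{itemize}

The paper \cite{S} also gives a guarantee for the intensity loss, which requires a convex regularizer and more samples. We do not treat that result here.

\section{Discussion and earlier work}
The proof in \cite{S} follows the analysis of linear problems in \cite{ORS} and reduces the theorem to a uniform bound on $\vu^*(\z-\x-\nabla\Lc(\z))$ for $\vu\in\Cc\cap\Bn$. We keep this reduction, and we also use Gordon's theorem \cite{G} for the linear part of the gradient. What we replace is the treatment of the sign changes \cite[Lemmas 7.17--7.20]{S}. That treatment applies the Cauchy--Schwarz inequality, decouples, smooths an indicator, proves that the resulting process has sub-Gaussian increments, invokes Talagrand's bound, and estimates the mean through Gaussian tail integrals. We borrow one idea from it, which is to move short vectors out to a fixed sphere by monotonicity along rays.

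Later analyses of this gradient also work directly with the sign changes. Hand, Leong and Voroninski \cite{HLV} treat unstructured signals within relative distance $10^{-3}$, by squeezing a discontinuous random matrix between Lipschitz ones. The closest result we know is due to Chen, Ding, Xia and Yuan \cite[Theorem B.9]{CDXY}. They analyze the set of indices at which the signs disagree and prove an inequality of the type \eqref{goal} below, which they call a restricted approximate invertibility condition. Their bound is uniform over all signals in a cone, which ours is not, and holds within an unspecified constant radius. Chen and Maleki \cite{CM} extend that condition to approximately sparse signals.

The ingredients of our argument are classical. Convergence of convex functions forces convergence of their subgradients \cite[Theorem 24.5]{R}. Davis, Drusvyatskiy and Paquette \cite{DDP} use a quantitative form of this principle to locate the stationary points of a different phase retrieval loss; see also \cite{DD}. Splitting a phase retrieval objective as a difference of convex functions appears in \cite{HLVX}. Lemma \ref{ulln} is a weighted version of a standard argument, used for instance by Plan and Vershynin \cite[Lemma 2.1]{PV}. Our contribution is to combine these ideas so that the error is proportional to $\norm{\z-\x}$ at every scale, as linear convergence requires.

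\section{Proofs}
If $\x=\bm0$, then $\z_0=\bm0$ and all iterates vanish. Otherwise we rescale $\x$, $\Kc$ and the iterates so that $\norm{\x}=1$, which leaves $\Cc$ unchanged. The variables $g_r:=\va_r^*\x$ are then i.i.d.\ $\mathcal N(0,1)$. Sections \ref{split}--\ref{cones} collect preliminaries, and Section \ref{conv} proves the theorem.

\subsection{Formulas for the loss and two expected values}\label{split}
Put $\phi(g,s):=|g|\,|g+s|-g(g+s)$ and $t_+:=\max(t,0)$, and define
\begin{align*}
Q(\h):=\frac1m\sum_{r=1}^m(\va_r^*\h)^2,\qquad
F(\h):=\frac1m\sum_{r=1}^m\phi(g_r,\va_r^*\h),\qquad
G(\h):=\frac1m\sum_{r=1}^m\big((\va_r^*\h)^2-g_r^2\big)_+ .
\end{align*}
Expanding the square gives $\Lc(\x+\h)=\frac12Q(\h)-F(\h)$. Likewise,
\begin{align}\label{grad}
\nabla\Lc(\x+\h)=\frac1m\A^*\A\h-\nabla F(\h),\qquad
\nabla F(\h):=\frac1m\sum_{r=1}^m\big(|g_r|\sgn(g_r+\va_r^*\h)-g_r\big)\va_r .
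\end{align}
The function $F$ is convex and $\nabla F(\h)$ is a subgradient at $\h$. So for all $\h,\vv\in\R^n$,
\begin{align}\label{convex}
\vv^*\nabla F(\h)\le F(\h+\vv)-F(\h)\le\vv^*\nabla F(\h+\vv).
\end{align}
The function $G$ serves to bound $F$ near the origin. We have $\phi(g,s)=0$ unless $g(g+s)<0$, and in that case $0<\phi(g,s)=2|g|(|s|-|g|)\le s^2-g^2$. Also $t^2s^2-g^2\le t^2(s^2-g^2)$ for $0\le t\le1$. Therefore
\begin{align}\label{major}
0\le F(\h)\le G(\h)\qquad\text{and}\qquad G(t\h)\le t^2G(\h)\quad\text{for }0\le t\le1 .
\end{align}
Below, $\E F$, $\E G$ and $\E\nabla F$ denote the deterministic functions obtained by averaging over $\A$ with the argument held fixed.

\begin{lemma}\label{means}
If $\norm{\h}\le\frac14$, then $\E G(\h)\le2\norm{\h}^3$ and $\norm{\E\nabla F(\h)}\le\frac23\norm{\h}^2$.
\end{lemma}

\begin{proof}
Both quantities vanish if $n=1$, so let $n\ge2$. Consider one row $\va$ and a two-dimensional subspace containing $\x$ and $\h$. The component of $\va$ orthogonal to this subspace is centered and independent of $(\va^*\x,\va^*\h)$, so it affects neither expectation. We may thus take $\x=(1,0)$ and $\va=\rho(\cos\alpha,\sin\alpha)$, where $\alpha$ is uniform, $\rho$ is independent of $\alpha$, and $\E\rho^2=2$.

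The summand of $G$ is at most $\rho^2\norm{\h}^2$, and it vanishes unless $|\cos\alpha|\le\norm{\h}$. This event has probability $\frac2\pi\arcsin\norm{\h}\le\norm{\h}$, which proves the first bound.

Let $\theta$ be the angle between $\x$ and $\x+\h$. It is acute and $\sin\theta\le\norm{\h}$, so $\cos\theta\ge\frac{15}{16}$. The summand of $\nabla F$ has norm $2\rho^2|\cos\alpha|$ when $\va^*\x$ and $\va^*(\x+\h)$ have opposite signs, and is almost surely zero otherwise. Opposite signs occur for $\alpha$ in two arcs of length $\theta$, each with an endpoint at a zero of the cosine. Hence
\begin{align*}
\norm{\E\nabla F(\h)}\le 4\cdot\frac{2}{2\pi}\int_0^\theta\sin t\,dt=\frac{4\sin^2\theta}{\pi(1+\cos\theta)}\le\frac23\norm{\h}^2,
\end{align*}
because $31\pi/16>6$.
\end{proof}

\subsection{Concentration bounds}
For $Q$ we use Gordon's theorem on linear measurements. The form below is \cite[Corollary 1.2]{G} combined with Gaussian concentration. The term $1$ appears because the mean length of a standard Gaussian vector in $\R^m$ lies in $[\sqrt m-1,\sqrt m]$.

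\begin{lemma}[Gordon]\label{gordon}
Let $\mathcal S\subset\mathbb S^{n-1}$ be nonempty and let $t\ge0$. With probability at least $1-2e^{-t^2/2}$,
\begin{align*}
\big|\norm{\A\vv}-\sqrt m\big|\le\omega(\mathcal S)+1+t\qquad\text{for all }\vv\in\mathcal S .
\end{align*}
\end{lemma}

For the nonlinear terms we use the following consequence of the contraction principle. Its short proof is in Appendix \ref{app}.

\begin{lemma}\label{ulln}
Let $\bm0\in\Tc\subset\Bn$. Let $\psi:\R^2\to\R$ be continuous, with $\psi(g,0)=0$ and $|\psi(g,s)-\psi(g,s')|\le2|g||s-s'|$. For $1\le p\le m$, with probability at least $1-e^{-p}$,
\begin{align*}
Z:=\sup_{\h\in\Tc}\Big|\frac1m\sum_{r=1}^m\big(\psi(g_r,\va_r^*\h)-\E\psi(g_r,\va_r^*\h)\big)\Big|\le C_0\,\frac{\omega(\Tc)+\sqrt p}{\sqrt m},
\end{align*}
where $C_0$ is a numerical constant.
\end{lemma}

\subsection{Two facts about cones and projections}\label{cones}
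Let $\vw\in\R^n$ and $\h:=\Pc_\Kc(\x+\vw)-\x$, so that $\h\in\Cc$. Since $\x\in\Kc$, we have $\norm{\h-\vw}^2\le\norm{\vw}^2$, that is, $\norm{\h}^2\le2\h^*\vw$. Consequently
\begin{align}\label{proj}
\norm{\Pc_\Kc(\x+\vw)-\x}\le2\sup_{\vu\in\Cc\cap\Bn}\vu^*\vw\le2\norm{\vw}.
\end{align}

As $\Cc$ need not be closed under addition, we also use the larger cone
\begin{align*}
\Cc':=\big\{\h+\vv:\ \h,\vv\in\Cc,\ \norm{\vv}\le\tfrac12\norm{\h}\big\}\supset\Cc .
\end{align*}
If such a sum lies in $\Bn$, then $\norm{\h}\le2$ and $\norm{\vv}\le1$. Thus $\Cc'\cap\Bn\subset2(\Cc\cap\Bn)+(\Cc\cap\Bn)$, and
\begin{align}\label{width}
\omega^2(\Cc'\cap\Bn)\le9m_0 .
\end{align}

\subsection{Convergence analysis (Proof of Theorem \ref{main})}\label{conv}
Randomness enters only through the next lemma, which concerns function values alone. We prove it in Section \ref{pfkey}.

\begin{lemma}\label{key}
For each $\delta\in(0,1]$ there are $c,\gamma>0$, depending only on $\delta$, such that the following holds when $m>c\,m_0$. With probability at least $1-4e^{-\gamma m}$, every $\h\in\Cc'\cap\Bn$ satisfies
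\begin{align*}
\big|Q(\h)-\norm{\h}^2\big|\le\delta\norm{\h}^2\qquad\text{and}\qquad\big|F(\h)-\E F(\h)\big|\le\delta\norm{\h}^2 .
\end{align*}
\end{lemma}

We work on this event with $\delta=10^{-4}$. We claim that
\begin{align}\label{goal}
\vu^*\big(\h-\nabla\Lc(\x+\h)\big)\le\frac19\norm{\h}
\qquad\text{for all }\vu\in\Cc\cap\Bn\text{ and all }\h\in\Cc\text{ with }\norm{\h}\le\frac2{15}.
\end{align}
Since $\nabla\Lc(\x)=\bm0$, we may assume $\h\ne\bm0$. Put $\vv:=\frac1{10}\norm{\h}\,\vu$. The vectors $\h$, $\vv$ and $\h+\vv$ lie in $\Cc'$ and have norm at most $1.1\norm{\h}<\frac14$. Polarization and Lemma \ref{key} give
\begin{align}\label{term1}
\vv^*\Big(\bm I-\frac1m\A^*\A\Big)\h\le\frac\delta2\big(\norm{\h+\vv}^2+\norm{\h}^2+\norm{\vv}^2\big)\le1.11\,\delta\norm{\h}^2 .
\end{align}
Next we use, in this order, the left inequality in \eqref{convex}, Lemma \ref{key}, the expectation of the right inequality in \eqref{convex}, and Lemma \ref{means}:
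\begin{align}\label{term2}
\vv^*\nabla F(\h)&\le F(\h+\vv)-F(\h)\nonumber\\
&\le\E F(\h+\vv)-\E F(\h)+2.21\,\delta\norm{\h}^2\nonumber\\
&\le\vv^*\E\nabla F(\h+\vv)+2.21\,\delta\norm{\h}^2\nonumber\\
&\le\frac{\norm{\h}}{10}\cdot\frac23\cdot1.21\norm{\h}^2+2.21\,\delta\norm{\h}^2 .
\end{align}
Add \eqref{term1} and \eqref{term2} and multiply by $10/\norm{\h}$. By \eqref{grad},
\begin{align*}
\vu^*\big(\h-\nabla\Lc(\x+\h)\big)\le\Big(\frac23\cdot1.21\cdot\frac2{15}+33.2\,\delta\Big)\norm{\h}\le(0.1076+0.0034)\norm{\h}<\frac19\norm{\h},
\end{align*}
which is \eqref{goal}.

Now let $\h_\tau:=\z_\tau-\x$, so that $\h_\tau\in\Cc$ for $\tau\ge1$. By \eqref{proj}, $\norm{\h_1}\le2\norm{\h_0}\le\frac2{15}$. If $\tau\ge1$ and $\norm{\h_\tau}\le\frac2{15}$, then \eqref{proj} with $\vw=\h_\tau-\nabla\Lc(\z_\tau)$, together with \eqref{goal}, gives
\begin{align*}
\norm{\h_{\tau+1}}\le\frac29\norm{\h_\tau}.
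\end{align*}
Induction proves \eqref{rate}. The bound \eqref{oldrate} is trivial for $\tau=0$. For $\tau\ge2$ it follows from $\dist(\z_0,\x)=\norm{\h_0}$ and $2(2/9)^{\tau-1}=3^{2-\tau}(2/3)^\tau$.

Finally, suppose that $\Kc=-\Kc$ and $\norm{\z_0+\x}\le\frac1{15}$. Then $(-\z_\tau)$ is also a run of \eqref{pwf}, with $\sgn(0)$ and the choices of nearest points reflected. Our event does not depend on these conventions, so the bound just proved applies to $(-\z_\tau)$. This proves Theorem \ref{main}.\qed

\subsubsection{Concentration of function values (Proof of Lemma \ref{key})}\label{pfkey}
Let $\eta:=\delta/4$ and $\Tc:=\Cc'\cap\Bn$. Choose $\gamma>0$ so that $2C_0\sqrt\gamma\le\eta^3$ and $12\sqrt\gamma\le\eta$, and put $c:=9/\gamma$. Then $\omega(\Tc)\le\sqrt{\gamma m}$ by \eqref{width}. We may assume $\gamma m\ge1$ and $\Cc'\neq\{\bm 0\}$, since otherwise there is nothing to prove.

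Lemma \ref{gordon} with $t=\sqrt{2\gamma m}$ gives $|\sqrt{Q(\vv)}-1|\le4\sqrt\gamma\le\eta/3$ for all unit vectors $\vv\in\Cc'$. The functions $F$ and $H:=Q-G$ have summands $\phi(g,s)$ and $\min(s^2,g^2)$. Both summands vanish at $s=0$ and are $2|g|$-Lipschitz in $s$, so Lemma \ref{ulln} applies to each with $p=\gamma m$. Altogether, with probability at least $1-4e^{-\gamma m}$, every $\h\in\Tc$ satisfies
\begin{align}\label{three}
\big|Q(\h)-\norm{\h}^2\big|\le\eta\norm{\h}^2,\qquad|F(\h)-\E F(\h)|\le\eta^3,\qquad|H(\h)-\E H(\h)|\le\eta^3 .
\end{align}
This proves the claim for $Q$. It also proves the claim for $F$ when $\norm{\h}\ge\eta$, and the case $\h=\bm0$ is trivial.

Let $0<\norm{\h}<\eta$, and put $\bar{\h}:=\eta\h/\norm{\h}\in\Tc$. Since $G=Q-H$, the bounds \eqref{three} and Lemma \ref{means} give $G(\bar{\h})\le\E G(\bar{\h})+2\eta^3\le4\eta^3$. By \eqref{major},
\begin{align*}
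0\le F(\h)\le\frac{\norm{\h}^2}{\eta^2}\,G(\bar{\h})\le\delta\norm{\h}^2
\qquad\text{and}\qquad
0\le\E F(\h)\le\E G(\h)\le2\norm{\h}^3\le\delta\norm{\h}^2 .
\end{align*}
Hence $|F(\h)-\E F(\h)|\le\delta\norm{\h}^2$ in this case too.\qed

\begin{thebibliography}{99}

\bibitem{CDXY} J.~Chen, L.~Ding, D.~Xia, and M.~Yuan. Low-rank tensor estimation from nonlinear observations: A unified framework. arXiv:2510.16965.

\bibitem{CM} J.~Chen and A.~Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.

\bibitem{DDP} D.~Davis, D.~Drusvyatskiy, and C.~Paquette. The nonsmooth landscape of phase retrieval. arXiv:1711.03247.

\bibitem{G} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317, pages 84--106. Springer, 1988.

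\bibitem{HLV} P.~Hand, O.~Leong, and V.~Voroninski. Optimal sample complexity of subgradient descent for amplitude flow via non-Lipschitz matrix concentration. arXiv:2011.00288.

\bibitem{HLVX} M.~Huang, M.-J.~Lai, A.~Varghese, and Z.~Xu. On DC based methods for phase retrieval. arXiv:1810.09061.

\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{ORS} S.~Oymak, B.~Recht, and M.~Soltanolkotabi. Sharp time--data tradeoffs for linear inverse problems. arXiv:1507.04793.

\bibitem{PV} Y.~Plan and R.~Vershynin. Dimension reduction by random hyperplane tessellations. \emph{Discrete \& Computational Geometry}, 51:438--461, 2014.

\bibitem{R} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{S} M.~Soltanolkotabi. Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization. \emph{IEEE Transactions on Information Theory}, 65, 2019. All references here are to the arXiv version of February 2017.

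\bibitem{VW} A.~W.~van der Vaart and J.~A.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix
\section{Proof of Lemma \ref{ulln}}\label{app}
Let $\varepsilon_1,\ldots,\varepsilon_m$ be independent uniform signs, independent of $\A$. Write $\|X\|_{L_p}:=(\E|X|^p)^{1/p}$, and let $C,C'$ denote numerical constants. We use four textbook inequalities, each valid for $p\ge1$.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 2.3.1]{VW}. For a class of integrable functions $f$,
\[
\Big\|\sup_f\Big|\sum_r\big(f(\va_r)-\E f(\va_r)\big)\Big|\Big\|_{L_p}\le2\Big\|\sup_f\Big|\sum_r\varepsilon_rf(\va_r)\Big|\Big\|_{L_p}.
\]
\item \emph{Contraction} \cite[Theorem 4.12]{LT}. For a bounded set $W\subset\R^m$ and $1$-Lipschitz functions $\psi_r$ with $\psi_r(0)=0$,
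\[
\Big\|\sup_{\vw\in W}\Big|\sum_r\varepsilon_r\psi_r(w_r)\Big|\Big\|_{L_p}\le2\Big\|\sup_{\vw\in W}\Big|\sum_r\varepsilon_rw_r\Big|\Big\|_{L_p}.
\]
\item \emph{Gaussian concentration} \cite[Theorem 5.2.2]{V}, in moment form. If $f\ge0$ is $1$-Lipschitz and $\vxi$ is a standard Gaussian vector, then $\|f(\vxi)\|_{L_p}\le\E f(\vxi)+C\sqrt p$.
\item \emph{Bernstein's inequality} \cite[Theorem 2.8.1]{V}, in moment form. The variables $\varepsilon_rg_r^2$ are i.i.d., centered and sub-exponential, so $\|\sum_r\varepsilon_rg_r^2\|_{L_p}\le C(\sqrt{pm}+p)$.
\end{itemize}

Symmetrize, and then apply contraction conditionally on $\A$, with $w_r=2g_r\va_r^*\h$ and $\psi_r(w)=\psi(g_r,w/(2g_r))$. This is allowed because $g_r\ne0$ almost surely. We obtain
\begin{align*}
\|Z\|_{L_p}\le\frac8m\Big\|\sup_{\h\in\Tc}|\bm b^*\h|\Big\|_{L_p},\qquad\text{where }\ \bm b:=\sum_{r=1}^m\varepsilon_rg_r\va_r .
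\end{align*}
Let $\bm P:=\bm I-\x\x^*$ and $\bm g:=(g_1,\ldots,g_m)$. We have $\va_r=g_r\x+\bm P\va_r$, and the vectors $\bm P\va_r$ are independent of $\bm g$ and of the signs. So $\bm b$ has the law of $\big(\sum_r\varepsilon_rg_r^2\big)\x+\norm{\bm g}\bm P\vxi$, where $\vxi\sim\mathcal N(\bm0,\bm I_n)$ is independent of everything else.

The function $f(\vxi):=\sup_{\h\in\Tc}|\h^*\bm P\vxi|$ is $1$-Lipschitz. Since $\bm0\in\Tc\subset\Bn$, it is at most $\sup_{\Tc}\h^*\vxi+\sup_{\Tc}(-\h^*\vxi)+|\x^*\vxi|$, so $\E f(\vxi)\le2\omega(\Tc)+1$. By independence and $1\le p\le m$,
\begin{align*}
\frac m8\|Z\|_{L_p}&\le\Big\|\sum_{r}\varepsilon_rg_r^2\Big\|_{L_p}+\big\|\,\norm{\bm g}\,\big\|_{L_p}\,\|f(\vxi)\|_{L_p}\\
&\le C(\sqrt{pm}+p)+(\sqrt m+C\sqrt p)\big(2\omega(\Tc)+1+C\sqrt p\big)\le C'\sqrt m\,\big(\omega(\Tc)+\sqrt p\big).
\end{align*}
Markov's inequality gives $\mathbb P\{Z>e\|Z\|_{L_p}\}\le e^{-p}$, so the lemma holds with $C_0=8eC'$.\qed

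\end{document}
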